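# Input-to-State Stability of MPC with Minimal Constraint Violation Probability: A Short Proof under Three Design Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fink, Brüdigam, Wollherr, and Leibold state that model predictive control with constraint violation probability minimization renders a stable linear system globally input-to-state stable. This statement is false as printed: a planar system satisfying all of their assumptions has a nonzero closed-loop equilibrium. For the quadratic-programming form of the controller, we prove the full conclusion under three added design conditions, concerning the terminal set, one terminal weight, and the choice among equally good inputs. The proof is elementary. It uses one function that contracts, up to the disturbance, at every step but one, and it yields exponential decay and a linear gain for disturbances in the modeled set. Examples with horizon one show that none of the three conditions can be omitted.

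## I. Introduction

A robust model predictive controller provides no input when its optimization problem is infeasible. Model predictive control (MPC) with constraint violation probability minimization (CVPM) [1] fills this gap by switching. In the *safe case*, it solves a robust MPC problem. In the *probabilistic case*, it steers toward the set on which that problem is feasible.

The main stability result, [1, Theorem 2], asserts that the switched closed loop is input-to-state stable (ISS) on the whole state space. This note corrects the hypotheses of that result and shortens its proof. All references to [1] are to the arXiv version of February 2024.

### A. Related Work

The argument in [1] is the only one we know for this controller. It builds one ISS Lyapunov function for the state and another for an error system, appeals to Lipschitz continuity and an ISS Lyapunov theorem, and concatenates the two conclusions. However, approaching the safe set does not imply entering it, and the inputs appended to the candidate solutions need not be admissible.

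The closest results concern other controllers. Predictive control barrier functions use an optimal slack cost to stabilize the feasible set of an MPC problem [2], also under disturbances [3]. Köhler and Zeilinger [4] give a short proof of global ISS for an MPC with a relaxed initial state, which involves no switching. As in [4], we use the input of a nearby feasible state and let open-loop stability reduce the difference.

Our other tools are also known. Shifted candidate solutions are standard [5], and Lemma 1 is the constraint-tightening argument of Chisci, Rossiter, and Zappa [6]. Lyapunov terminal weights for stable plants go back to Rawlings and Muske [7]. The square root of an MPC value function serves as an ISS Lyapunov function in [8]. That horizon-one MPC can already produce complicated dynamics is shown in [9].

### B. Contribution and Structure

No proof of [1, Theorem 2] under its printed assumptions can exist (Example 1). We instead prove its conclusion for every horizon and every initial state under Conditions 1–3 below.

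The simplification comes from adding the constant $1$ to the cost of the probabilistic case. The resulting value controls the distance of the next state from the origin, rather than from the safe set. One triangle inequality then treats both cases, and ISS follows from a scalar recursion. No continuity of value functions, separate error system, or Lyapunov theorem is needed.

Sections II and III describe the setting and the controller. Section IV establishes stability, with the lemmas proved in the appendices. Section V gives the counterexamples, and Sections VI and VII discuss and summarize the results.

### C. Notation

We write $|x|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. The symbols $\oplus$ and $\ominus$ denote Minkowski sum and Pontryagin difference. The relation $a\lesssim b$ means $a\le cb$ for a constant $c$ that depends only on the problem data. Polytopes are compact.

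## II. Problem Setup

### A. System Dynamics

The plant is
$$x_{t+1}=Ax_t+Bu_t+Gw_t,\qquad u_t\in\mathcal U,\quad w_t\in\mathcal W, \tag{1}$$
where $x_t\in\mathbb R^n$, $G$ is invertible, and $\mathcal U\ni0$ and $\mathcal W$ are polytopes. For a state $x$ and inputs $\underline u=(u_0,\dots,u_{N-1})$ with $N\ge1$, the nominal prediction is
$$z_0=x,\qquad z_{k+1}=Az_k+Bu_k.$$

### B. Model Predictive Control

The cost is
$$J(x,\underline u)=\sum_{k=0}^{N-1}\big(|z_k|_Q^2+|u_k|_R^2\big)+|z_N|_{Q_{\rm f}}^2 .$$
The state constraint set $\mathcal X$ and the terminal set $\mathcal X_{\rm f}\subseteq\mathcal X$ are polytopes. With $\mathcal D_k=\bigoplus_{i=0}^{k-1}A^iG\mathcal W$, define
$$\mathcal Z_k=\mathcal X\ominus\mathcal D_k\quad(1\le k<N),\qquad \mathcal Z_N=\mathcal X_{\rm f}\ominus\mathcal D_N .$$
The predicted constraints hold for all disturbances exactly when $z_k\in\mathcal Z_k$ for $k=1,\dots,N$.

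The following assumptions are numbered as in [1].

**Assumption 1.** The disturbance is Gaussian with zero mean and covariance $\Sigma_w\succ0$, truncated to $\mathcal W$. We take this to include $0\in\operatorname{int}\mathcal W$, which holds whenever $\mathcal W$ carries a distribution with zero mean and nonsingular covariance.

**Assumption 2.** The set $\mathcal X$ is compact and contains $0$.

**Assumption 3.** Disturbances alone violate no constraint, that is, $0\in\mathcal Z_k$ for $k=1,\dots,N$.

**Assumption 4.** The matrix $A$ is Schur stable.

**Assumption 5.** The set $\mathcal X_{\rm f}$ is robust control invariant, and $A\mathcal X_{\rm f}\oplus A^NG\mathcal W\subseteq\mathcal X_{\rm f}\oplus(-B)\mathcal U$.

**Assumption 6.** We have $Q,R\succ0$, and $Q_{\rm f}$ is the positive definite solution of the discrete-time algebraic Riccati equation.

For the Riccati gain $L=-(R+B^\top Q_{\rm f}B)^{-1}B^\top Q_{\rm f}A$, completing the square gives
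$$|z|_Q^2+|u|_R^2+|Az+Bu|_{Q_{\rm f}}^2=|z|_{Q_{\rm f}}^2+|u-Lz|^2_{R+B^\top Q_{\rm f}B}. \tag{2}$$

### C. Problem Statement

The closed loop is ISS [10] if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$|x_t|\le\beta(|x_0|,t)+\gamma\big(\sup\nolimits_j|w_j|\big)$$
for all $x_0\in\mathbb R^n$, all disturbance sequences in $\mathcal W$, and all $t\ge0$. The problem is to establish this estimate for the controller below.

## III. Method

### A. CVPM-MPC

Let
$$\mathcal F(x)=\{\underline u\in\mathcal U^N: z_k\in\mathcal Z_k,\ 1\le k\le N\},\qquad \mathcal X_{\rm S}=\{x:\mathcal F(x)\ne\emptyset\}.$$
The safe set $\mathcal X_{\rm S}$ is a closed polyhedron, possibly unbounded. It contains $0$ by Assumption 3.

*1) Safe Case:* For $x\in\mathcal X_{\rm S}$, the controller minimizes $J(x,\cdot)$ over $\mathcal F(x)$ and applies the first input, denoted by $\kappa(x)$.

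*2) Probabilistic Case:* For $x\notin\mathcal X_{\rm S}$, it applies the first input of a minimizer of
$$H(x,\underline u,\underline\xi)=\sum_{k=1}^{N-1}|z_k-\xi_k|_M^2+|z_N-\xi_N|_S^2,\qquad \underline u\in\mathcal U^N,\quad \underline\xi\in\mathcal X_{\rm S}^N. \tag{3}$$
This is the quadratic program on which the stability analysis of [1] is based. Here $M=\Sigma_x^{-1}$, where $\Sigma_x=A\Sigma_xA^\top+G\Sigma_wG^\top$, and $S\succ0$. In [1], the weight $S$ solves
$$(A-BK)^\top S(A-BK)+M=S \tag{4}$$
for a gain $K$ that keeps $\mathcal X_{\rm S}$ invariant.

Both minima are attained, since the feasible sets are closed, $\mathcal U$ is compact, and $H$ is coercive in $\underline\xi$.

### B. Design Conditions

**Condition 1 (terminal set).** $L\mathcal Z_N\subseteq\mathcal U$ and $(A+BL)\mathcal Z_N\oplus A^NG\mathcal W\subseteq\mathcal Z_N$.

**Condition 2 (terminal weight).** $A^\top SA+M\preceq S$.

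**Condition 3 (ties).** If some minimizer of (3) satisfies $z_1+\frac12G\mathcal W\subseteq\mathcal X_{\rm S}$, the controller selects one that does.

Condition 1 is the usual terminal condition of constraint-tightening MPC [6] and replaces Assumption 5. By Assumption 4, Condition 2 can always be met by solving (4) with $K=0$. We do not need this gain to keep $\mathcal X_{\rm S}$ invariant. Condition 3 settles a choice left open in [1] and requires one linear feasibility problem.

## IV. Properties

Throughout this section and the appendices, Assumptions 1–4 and 6 and Conditions 1–3 hold. We write $x^+$ for the closed-loop successor of $x$ under $w\in\mathcal W$.

### A. Recursive Feasibility

**Lemma 1.** *Let $\underline u\in\mathcal F(x)$ and $u_N=Lz_N$. Then $(u_1,\dots,u_N)\in\mathcal F(z_1+Gw)$ for every $w\in\mathcal W$.*

*Proof.* See Appendix A. ∎

In particular,
$$A\xi+B\kappa(\xi)+G\mathcal W\subseteq\mathcal X_{\rm S}\qquad\text{for all }\xi\in\mathcal X_{\rm S}. \tag{5}$$
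Hence every trajectory changes case at most once.

### B. Stability

Define $\ell$ and $V$ on $\mathbb R^n$ by
$$\begin{aligned}
\ell(x)&=|x|_Q^2, & V(x)&=\min_{\underline u\in\mathcal F(x)}J(x,\underline u), && x\in\mathcal X_{\rm S},\\
\ell(x)&=\min_{\xi_0\in\mathcal X_{\rm S}}|x-\xi_0|_M^2, & V(x)&=1+\ell(x)+\min_{\underline u,\underline\xi}H(x,\underline u,\underline\xi), && x\notin\mathcal X_{\rm S}.
\end{aligned}$$
Call a step *regular* if $x$ and $x^+$ belong to the same case.

**Lemma 2.** *There is a constant $c$ such that every regular step satisfies*
$$\sqrt{V(x^+)}\le\sqrt{V(x)-\ell(x)}+c|w|. \tag{6}$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *There is a constant $c$ such that*
$$V(x)\le c|x|^2\qquad\text{for every }x, \tag{7}$$
$$|x^+|^2\le c\big(V(x)+|w|^2\big)\qquad\text{at every step}, \tag{8}$$
$$V(x)\le c\big(\ell(x)+|w|^2\big)\qquad\text{at every regular step}. \tag{9}$$

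*Proof.* See Appendix C. ∎

**Theorem 1.** *Under Assumptions 1–4 and 6 and Conditions 1–3, system (1) with the controller of Section III is ISS. More precisely, there are $C>0$ and $\lambda\in(0,1)$ such that*
$$|x_t|\le C\lambda^t|x_0|+C\sum_{j=0}^{t-1}\lambda^{t-1-j}|w_j| \tag{10}$$
*for all $x_0\in\mathbb R^n$, all disturbance sequences in $\mathcal W$, and all $t\ge0$.*

*Proof.* Choose one $c>1$ for both lemmas, and set $\lambda=\sqrt{1-1/c}$ and $v_t=\sqrt{V(x_t)}$. At a regular step, (9) gives $V(x)-\ell(x)\le\lambda^2V(x)+|w|^2$. Thus (6) yields
$$v_{t+1}\le a_tv_t+(c+1)|w_t|$$
with $a_t=\lambda$. At most one step is not regular, and there (7) and (8) give the same inequality with $a_t=c$.

A product of $j$ consecutive factors $a_t$ is therefore at most $(c/\lambda)\lambda^j$, so
$$v_t\le\frac c\lambda\Big(\lambda^tv_0+(c+1)\sum_{j=0}^{t-1}\lambda^{t-1-j}|w_j|\Big).$$
Now (10) follows from $v_0\le\sqrt c\,|x_0|$ and $|x_{t+1}|\le\sqrt c\,(v_t+|w_t|)$. Summing the geometric series gives ISS. ∎

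*Remark 1.* Assumption 3 is not repeated in [1, Theorem 2], but using it costs nothing. The controller is defined only if $\mathcal X_{\rm S}\neq\emptyset$. Then $\mathcal Z_N$ is nonempty, closed, and, by Condition 1, invariant under $A+BL$, which is Schur stable by (2). Hence $0\in\mathcal Z_N$, so $\mathcal D_k\subseteq\mathcal D_N\subseteq\mathcal X_{\rm f}$ for all $k\le N$. This gives Assumption 3.

## V. Numerical Examples

**Theorem 2.** *For each of Conditions 1–3, there is an instance with $n=2$ and $N=1$ that satisfies Assumptions 1–6, the prescription (4), and the other two conditions, but is not ISS. In particular, [1, Theorem 2] is false as stated.*

The three examples below prove this theorem.

### A. Common Setup

Write $\mathcal B(a,b)=[-a,a]\times[-b,b]$. For $0<\rho<1$ and $R\succ0$, let $N=1$ and
$$A=\rho\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=G=Q_{\rm f}=I,\qquad Q=(1-\rho^2)I+A^\top(I+R)^{-1}A.$$
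The formula for $Q$ is the Riccati equation, so Assumptions 4 and 6 hold. Take $\mathcal W=\mathcal B(1,1)$, $\mathcal X_{\rm f}=\mathcal X$, and the following data, for which $\mathcal X_{\rm S}=A^{-1}(\mathcal Z_1\oplus\mathcal U)$.

| Example | $\rho$ | $\mathcal X$ | $\mathcal U$ | $\mathcal Z_1$ | $\mathcal X_{\rm S}$ |
|---|---|---|---|---|---|
| 1 | $1/2$ | $\mathcal B(3,9)$ | $\mathcal B(8,8)$ | $\mathcal B(2,8)$ | $\mathcal B(32,20)$ |
| 2 | $0.999$ | $\mathcal B(3,3)$ | $\mathcal B(8,12)$ | $\mathcal B(2,2)$ | $\rho^{-1}\mathcal B(14,10)$ |
| 3 | $2/3$ | $\mathcal B(3,3)$ | $\mathcal B(8,8)$ | $\mathcal B(2,2)$ | $\mathcal B(15,15)$ |

Assumptions 1–3 are immediate. Assumption 5 holds with the input $u=-Ax$, because $-A\mathcal X\subseteq\mathcal U$ and $A\mathcal W\subseteq\mathcal W\subseteq\mathcal X$. The design conditions are met as follows.

- In Examples 2 and 3, take $R=I$. Then $L=-A/2$, so $L\mathcal Z_1=\mathcal B(\rho,\rho)$ and $(A+L)\mathcal Z_1\oplus A\mathcal W=\rho\mathcal Z_1$. Condition 1 holds.
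- In Examples 1 and 3, take $K=0$ and any $\Sigma_w\succ0$. This gain is permitted because $A\mathcal X_{\rm S}\oplus\mathcal W\subseteq\mathcal X_{\rm S}$. Condition 2 holds by (4).
- In Examples 1 and 2, break ties according to Condition 3.

### B. Example 1: An Equilibrium in the Safe Case

Let
$$R=\begin{bmatrix}65&8\\8&1\end{bmatrix},\qquad \bar x=\begin{bmatrix}2\\8\end{bmatrix},\qquad \bar u=\begin{bmatrix}-2\\7\end{bmatrix}\in\mathcal U,$$
so that $A\bar x+\bar u=\bar x$. At $\bar x$, the controller minimizes $|z_1-A\bar x|_R^2+|z_1|^2$ over $z_1\in\mathcal B(2,8)\cap(A\bar x+\mathcal U)$. The gradient at the upper right corner $z_1=\bar x$ of $\mathcal B(2,8)$ is
$$2(R\bar u+\bar x)=(-144,\,-2)^\top .$$
Both entries are negative, so by convexity this corner is the unique minimizer. Thus $x_t\equiv\bar x$ for $w\equiv0$, which contradicts ISS.

This trajectory never uses the probabilistic case. The failure therefore persists for every $S$, for every tie-breaking rule, and for sampled or exact probability minimization.

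### C. Example 2: An Equilibrium in the Probabilistic Case

Let
$$A-K=\begin{bmatrix}0&1/4\\1/2&0\end{bmatrix},\qquad M=\frac78\begin{bmatrix}36&-35\\-35&36\end{bmatrix},\qquad S=\begin{bmatrix}40&-35\\-35&34\end{bmatrix},$$
and $\Sigma_w=(1-\rho^2)M^{-1}$. Then $\Sigma_x=M^{-1}$ and (4) holds. The gain $K$ is permitted, since $(A-K)\mathcal X_{\rm S}\oplus\mathcal W\subseteq\mathcal X_{\rm S}$ and $-K\mathcal X_{\rm S}\subseteq\mathcal B(7.5,7)\subseteq\mathcal U$.

Set $\bar u=(-8,12)^\top$, $\bar\xi=\rho^{-1}(14,-10)^\top$, and
$$\bar x=(I-A)^{-1}\bar u=\frac1{1-\rho^2}\begin{bmatrix}12\rho-8\\12-8\rho\end{bmatrix}\notin\mathcal X_{\rm S}.$$
The error $e=\bar x-\bar\xi$ lies in $(1980,1981)\times(2015,2016)$, so $Se$ has signs $(+,-)$. The gradient of $H=|A\bar x+u-\xi|_S^2$ at $(\bar u,\bar\xi)$ is $(2Se,-2Se)$, with signs $(+,-,-,+)$.

Each variable with a positive derivative is at its lower bound, and each with a negative derivative is at its upper bound. Hence $(\bar u,\bar\xi)$ is the unique minimizer, and $\bar x\ne0$ is an equilibrium for $w\equiv0$.

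### D. Example 3: Failure to Enter the Safe Set

Let $\mathbf 1=(1,1)^\top$ and $0<\varepsilon\le1$. At $x=(15+\varepsilon)\mathbf 1$, the admissible input $u=(5-2\varepsilon/3)\mathbf 1$ gives $z_1=15\cdot\mathbf 1\in\mathcal X_{\rm S}$. It attains $H=0$ and is therefore optimal.

Let the controller select this input for every such $\varepsilon$. The constant disturbance $w=\varepsilon\mathbf 1$ then holds the state at $x$ forever. ISS would require $\gamma(\sqrt2\,\varepsilon)\ge15\sqrt2$ for all small $\varepsilon>0$, which is impossible. This completes the proof of Theorem 2. ∎

## VI. Discussion

Each condition supplies a step that the argument in [1] takes for granted.

1. Appendix B of [1] appends a feasible input without increasing the cost. By (2), that input must be $Lz_N$. Condition 1 makes it feasible.
2. Appendix C of [1] appends a linear feedback input at arbitrarily distant states. Since $\mathcal U$ is bounded, only $K=0$ is admissible on the whole state space. For this gain, (4) is Condition 2 with equality.
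3. The proof of [1, Theorem 2] passes from convergence toward $\mathcal X_{\rm S}$ to membership in $\mathcal X_{\rm S}$. Condition 3 provides the margin needed for this passage.

Theorem 2 shows that no condition can simply be deleted. It does not say that they are necessary for each individual plant and horizon. Theorem 1 covers the quadratic program (3) with disturbances in $\mathcal W$, and makes no claim about the sampling-based variant or unmodeled disturbances.

## VII. Conclusion

The assumptions of [1] do not imply that CVPM-MPC is ISS. With a Riccati-admissible terminal set, a Lyapunov weight in (3), and a tie-breaking rule with a margin, the quadratic-programming controller is globally exponentially ISS for the modeled disturbances. The proof requires only a shifted input sequence, the triangle inequality, and a geometric series.

## Appendix A: Proof of Lemma 1

Extend any prediction by an input $u_N$ and the state $z_{N+1}=Az_N+Bu_N$. By linearity, the inputs $(u_1,\dots,u_N)$ applied from $z_1+Gw$ produce the prediction
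$$z_k^+=z_{k+1}+A^kGw,\qquad 0\le k\le N. \tag{11}$$
If $\underline u\in\mathcal F(x)$, then for $1\le k<N$,
$$z_k^++\mathcal D_k\subseteq z_{k+1}+\mathcal D_{k+1}\subseteq\mathcal X,$$
so $z_k^+\in\mathcal Z_k$. For $u_N=Lz_N$, Condition 1 gives $u_N\in\mathcal U$ and $z_N^+\in\mathcal Z_N$. ∎

## Appendix B: Proof of Lemma 2

Take the minimizer used at $x$ and shift it according to (11).

In the safe case, append $u_N=Lz_N$. By Lemma 1,
$$V(x^+)\le\sum_{k=1}^{N}\big(|z_k+A^{k-1}Gw|_Q^2+|u_k|_R^2\big)+|z_{N+1}+A^NGw|_{Q_{\rm f}}^2 .$$

In the probabilistic case, append $u_N=\kappa(\xi_N)$ and $\xi_{N+1}=A\xi_N+Bu_N$, which lies in $\mathcal X_{\rm S}$ by (5). The errors $e_k=z_k-\xi_k$ then satisfy $e_{N+1}=Ae_N$. Using $\xi_1$ to bound $\ell(x^+)$ and $(\xi_2,\dots,\xi_{N+1})$ in (3), we obtain
$$V(x^+)\le1+\sum_{k=1}^{N}|e_k+A^{k-1}Gw|_M^2+|Ae_N+A^NGw|_S^2 .$$

Each right-hand side has the form $|y+Tw|^2$, where $y$ is independent of $w$ and $T$ is one of two fixed matrices. Evaluating it at $w=0$ gives $|y|^2\le V(x)-\ell(x)$, by (2) in the first case and by Condition 2 in the second. The triangle inequality gives (6). ∎

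## Appendix C: Proof of Lemma 3

Since $\mathcal U$ is bounded and all $\xi_k$ may be taken to be $0$, we have $V(x)\lesssim1+|x|^2$ everywhere. This proves (7) outside the neighborhood $G\mathcal W$ of the origin. Lemma 1, applied to the zero state and zero inputs, shows that $\underline 0\in\mathcal F(x)$ for $x\in G\mathcal W$. For these states, $V(x)\le J(x,\underline0)\lesssim|x|^2$, which completes (7).

For $x\in\mathcal X_{\rm S}$, (8) follows from $V(x)\ge|x|_Q^2+|\kappa(x)|_R^2$, and (9) follows from (7).

Now let $x\notin\mathcal X_{\rm S}$, and let $\xi_0\in\mathcal X_{\rm S}$ attain $\ell(x)$. The point $A\xi_0$ lies in the bounded set $\mathcal X\oplus(-B)\mathcal U$. Hence $|Ax|^2\lesssim1+\ell(x)$, and all inputs in $\mathcal U^N$ give
$$|z_k|^2\lesssim1+\ell(x),\qquad 1\le k\le N.$$
The case $k=1$ proves (8), because $1+\ell(x)\le V(x)$. Taking $\underline\xi=0$ in (3) also gives
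$$V(x)\lesssim1+\ell(x). \tag{12}$$

It remains to absorb the constant $1$. Since $0\in\operatorname{int}\mathcal W$ and $G$ is invertible, there is $\delta>0$, depending only on the data, such that $\ell(x)+|w|^2<\delta$ implies
$$A(x-\xi_0)\in\tfrac12G\mathcal W\qquad\text{and}\qquad w\in\tfrac12\mathcal W .$$
In that event, by (5) and convexity of $\mathcal W$, the input $u_0=\kappa(\xi_0)$ yields
$$z_1+\tfrac12G\mathcal W\subseteq A\xi_0+B\kappa(\xi_0)+G\mathcal W\subseteq\mathcal X_{\rm S}.$$
Continuing with $u_k=\kappa(z_k)$ and $\xi_k=z_k$ for $k\ge1$ is feasible by (5) and gives $H=0$, so this is a minimizer. By Condition 3, the selected minimizer has the same margin, and thus $x^+\in\mathcal X_{\rm S}$.

A regular step from $x$ therefore has $\ell(x)+|w|^2\ge\delta$. Together with (12), this proves (9). ∎
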